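# Relative Arbitrage That the Mean Field Limit Misses: An Integral Test in a Family of Two-Stock Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Ichiba approximate the relative arbitrage game of $N$ investors by a mean field game, assuming globally Lipschitz market coefficients. This paper determines how far the approximation extends within a family of two-stock markets with smooth coefficients. The variance of the first stock is $1+\omega(m)g(\bar h)/m^2$, where $m$ is its market weight, $\bar h$ is the investors' average tilt toward it, and $\omega$ is bounded. The bump function $g$ vanishes at zero and beyond a level smaller than the investors' average target. The mean field equilibrium is unique, and in it everyone holds the market. We prove that functionally generated Nash equilibria, with bounded tilts that are continuous up to $m=0$, converge to it if and only if $\int_0 d\xi/(\xi^2+\omega(\xi))=\infty$. When the integral is finite, such equilibria exist, and in all of them the average investor beats the market by the same margin, which does not depend on $N$. This happens for every horizon and for arbitrarily small $g$. Nevertheless, the gain from a unilateral deviation from the mean field strategies is then only $\exp(-\Theta(\log^2N))$.

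## 1 Introduction

We study money managers who each seek the least capital with which they can match a benchmark with probability one. The benchmark mixes the market with the average manager, and the managers' holdings affect volatility. This game extends the optimal arbitrage problem of Fernholz and Karatzas [9]. It was introduced for $N$ investors in [12] and for a continuum in [21]. Theorem 5.2 of [21] asserts that the $N$-player values converge to the mean field value. Its hypotheses include globally Lipschitz coefficients, and its argument passes through uniqueness of the mean field equilibrium.

Global Lipschitz continuity is restrictive here. A Lipschitz diffusion coefficient that vanishes with the capitalization gives a bounded volatility. In the volatility-stabilized markets of [10] and of [21, Example 4.2], small stocks have unbounded volatility. It is therefore natural to ask whether convergence holds for smooth coefficients whenever the mean field equilibrium is unique, at least for short horizons or weak interactions.

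The answer is no, and we locate the point of failure in a family of two-stock markets (Assumptions 1 and 2). Suppose, for example, that the first stock has variance

$$1+g(\bar h)\,m^{-\gamma},\qquad 0\le\gamma\le2 .$$

Investors are fully invested and keep their wealth positive. We consider Nash equilibria in functionally generated strategies (Definition 5.1), tested against all admissible deviations.

1. For every $\gamma$, the mean field equilibrium is unique and nobody beats the market (Theorem 4.1).
2. For $\gamma\le1$, the $N$-player and mean field values agree. This range ends exactly at the exponent of [10].
3. For $\gamma>1$, generated Nash equilibria exist, and all of them save the same positive amount of average capital, independently of $N$ (Theorem 5.1). Their limit is not a mean field equilibrium. For suitable data, the ratio of the two values is arbitrarily close to zero.
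4. For $\gamma>1$, the mean field strategies form an $\varepsilon_N$-Nash equilibrium, and the best $\varepsilon_N$ satisfies $\log(1/\varepsilon_N)\asymp(\log N)^2$ (Theorem 5.2).

The mechanism is as follows. Let $H$ be the right endpoint of the support of $g$. As long as the average tilt near $m=0$ is below $H$, some investor can raise it and earn a sure profit from the volatility. Nash equilibria must therefore push the tilt to $H$. At that level, any further tilt switches the extra volatility off. An investor of weight $1/N$ takes this into account. An investor of weight zero does not, and would lever up the crowd's position. For $\gamma>1$ the picture is

$$
\begin{array}{ccc}
N\text{-player game} & \xrightarrow{\ \text{Theorem 5.1}\ } & \text{average capital }\kappa_N-\phi(T,m_0)\\[2pt]
\big\downarrow & & \big\downarrow\\[2pt]
\text{mean field game} & \xrightarrow{\ \text{Theorem 4.1}\ } & \kappa\ \neq\ \kappa-\phi(T,m_0).
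\end{array}
$$

### 1.1 Related work

**Relative arbitrage and price impact.** The closest works are [12, 21], which formulate the games. Itkin [13] studies relative arbitrage for one investor with price impact. Becherer, Hesse and Tangpi [2] study a superhedging mean field game with exogenous prices.

Several of our tools are borrowed. Bounding a superhedging price by changing the drift is the method of Cvitanić and Karatzas [5]. Quasilinear pricing equations and comparison by linearization appear in the large-investor theory of Cvitanić and Ma [6]. Short-horizon profits from concave functions of a small market weight go back to Banner and Fernholz [1]. We describe strategies by share holdings, as in the additive generation of Karatzas and Ruf [14].

**Convergence to mean field games.** For expected payoffs and nondegenerate noise, limits of Nash equilibria are weak mean field equilibria under general conditions [7, 15, 16]. These results do not cover almost sure targets.

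Several kinds of failure are known. A mean field equilibrium need not be a limit of Nash equilibria [18], and need not give approximate ones [3]. Some sequences of Nash equilibria have other limits, through punishment strategies [4, 8] or a liminf ergodic criterion [20]; see also [11]. In our markets the horizon is finite, nobody is punished, and every equilibrium in the feedback class stays away from the unique mean field equilibrium. The idea that a vanishing price impact can matter in the limit is familiar from the theory of imperfect competition [19]. We know of no earlier integral test, or counterexample to convergence, for the relative arbitrage game.

### 1.2 Organization

Section 2 sets up the market. Section 3 bounds sure gains and characterizes the best one by a PDE. Section 4 solves the mean field game. Section 5 solves the finite games and compares the two. Section 6 discusses the scope of the results. Proofs are in Appendix A.

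### 1.3 Notations

| Notation | Description | Defined in |
|---|---|---|
| $m$ | Market weight of stock 1 | Section 2.1 |
| $Y,\ h$ | Wealth relative to the market, tilt | Section 2.2 |
| $g,\ \omega,\ H$ | Interaction functions, endpoint of the support of $g$ | Section 2.3 |
| $A,\ \bar A,\ I$ | Variance of $m$, its upper bound, the test integral | Section 2.3 |
| $u,\ \kappa,\ \kappa_N$ | Arbitrage quantity, average targets | Section 3.1 |
| $\phi,\ p$ | Best sure gain of the crowd and its tilt | Section 3.3 |

The variables $t,\tau,\xi$ as subscripts of a function denote partial derivatives, and $\|\cdot\|$ is the supremum norm. The constant $C$ may change from line to line.

## 2 The Market Model

### 2.1 Capitalizations

Fix $T>0$ and positive initial capitalizations. On a filtered probability space satisfying the usual conditions and carrying a Brownian motion $(B_1,B_2)$, let

$$dX_1=X_1(\sigma^2dt+\sigma\,dB_1),\qquad dX_2=X_2(dt+dB_2).\tag{2.1}$$

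The deflator is proportional to $1/(X_1X_2)$, as in [21, Example 4.2]. Put $X=X_1+X_2$ and $m=X_1/X$. Then

$$dm=m(1-m)\big[((1-m)\sigma^2-m)\,dt+\sigma\,dB_1-dB_2\big].$$

### 2.2 Investors

A fully invested investor with wealth $V$ and portfolio $\pi$ owns the fraction $\vartheta_i=V\pi_i/X_i$ of company $i$. Her *relative wealth* is $Y=V/X$ and her *tilt* is $h=\vartheta_1-\vartheta_2$. Self-financing means

$$dY=h\,dm ,$$

and the holdings are recovered from $\vartheta_2=Y-mh$ and $\vartheta_1=\vartheta_2+h$. The market portfolio has tilt zero.

A strategy is *admissible* if $h$ is progressively measurable, $\int h^2dt<\infty$ and $Y>0$. Unlike [21], we do not confine $\pi$ to a prescribed compact set. All the equilibria we construct are long-only.

### 2.3 The interacting system

Let $\mathcal Z_i$ be the population average of $V\pi_i$, called the trading volume in [21]. The average tilt is $\bar h=\mathcal Z_1/X_1-\mathcal Z_2/X_2$. We take

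$$\sigma^2=1+\frac{\omega(m)\,g(\bar h)}{m^2}.\tag{2.2}$$

**Assumption 1.** The functions $\omega:(0,1)\to[0,1]$ and $g:\mathbb R\to[0,\infty)$ are smooth. The function $g$ has compact support, $g(0)=0$, and $H:=\sup\{h:g(h)>0\}>0$. It is nonincreasing on $[H_0,\infty)$ for some $H_0<H$.

This assumption is in force throughout. The coefficients are smooth in the capitalizations and trading volumes, and $d\langle m\rangle=A(m,\bar h)\,dt$, where

$$A(\xi,h)=(1-\xi)^2\big(2\xi^2+\omega(\xi)g(h)\big).$$

With $\bar A(\xi)=2\xi^2+\|g\|\omega(\xi)$ and $\bar a=2+\|g\|$,

$$(1-\xi)^2\frac{g(h)}{\|g\|}\bar A(\xi)\le A(\xi,h)\le(1-\xi)^2\bar A(\xi)\le\bar a(1-\xi)^2 .\tag{2.3}$$

Define

$$I(\xi)=\int_0^\xi\frac{dx}{\bar A(x)},\qquad 0<\xi<1 .$$

This is finite for all $\xi$ or for none, according as $\int_0dx/(x^2+\omega(x))$ converges or diverges. We write $I<\infty$ and $I=\infty$ for the two cases.

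A *market history* is a filtered space as above, with a progressively measurable process $\bar h$ and a solution of (2.1)–(2.2) in $(0,\infty)^2$ on $[0,T]$.

**Proposition 2.1.** *If $\bar h_t=q(t,m_t)$, with $q$ and $q_\xi$ continuous on $[0,T]\times(0,1)$, then (2.1)–(2.2) has a unique strong solution in $(0,\infty)^2$. For $t>0$, the law of $m_t$ has full support.*

## 3 Relative arbitrage among competing investors

### 3.1 Benchmark and targets

Fix $\delta\in(0,1]$, and let $\bar Y$ be the average relative wealth. The benchmark of [21] is $\mathcal V=X(\delta+(1-\delta)\bar Y)$. An investor with preference $c$ must reach the target

$$Y_T\ge e^c\big(\delta+(1-\delta)\bar Y_T\big)\quad\text{a.s.}\tag{3.1}$$

She minimizes the arbitrage quantity

$$u=\frac{V(0)}{\mathcal V(0)}=\frac{Y_0}{\delta+(1-\delta)\bar Y_0}.$$

With the others' initial capital fixed, this is the same as minimizing $Y_0$.

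Preferences $c_1,c_2,\dots$ are i.i.d. In the finite game their realized values are fixed and known to the players. Put $\bar e=\mathbb E[e^c]$, $\bar e_N=\frac1N\sum_{\ell\le N}e^{c_\ell}$, and

$$\kappa=\frac{\delta\bar e}{1-(1-\delta)\bar e},\qquad \kappa_N=\frac{\delta\bar e_N}{1-(1-\delta)\bar e_N},\qquad\alpha_\ell=\frac{e^{c_\ell}}{\bar e_N}.$$

**Assumption 2.** We have $\bar e<\infty$, $(1-\delta)\bar e<1$ and $H<\kappa$. For the $N$-player game, the same holds with $\bar e_N$ and $\kappa_N$.

By the law of large numbers, the first part implies the second almost surely for all large $N$.

### 3.2 Bounds on sure gains

An almost sure target is unaffected by an equivalent change of measure. The next lemma supplies the measures we use.

**Lemma 3.1.** *In a market history, let $b$ be progressively measurable, with $|b|$ dominated by a locally bounded function of $m\in(0,1)$. Suppose that, for some $\epsilon\in(0,1/3]$,*

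$$b\ge\omega(m)g(\bar h)/m\ \text{ when }m\le\epsilon,\qquad |b|\le C(1-m)\ \text{ when }m>\epsilon .$$

*Then there is $\mathbb Q\sim\mathbb P$ under which $M=m-m_0-\int_0^\cdot b\,dt$ is a square-integrable martingale.*

We apply it to processes $G_t=G_s+\int_s^tk\,dm$, $t\in[s,T]$, such that

$$G_T\ge0,\qquad G_t\ge-C-\int_0^tf\,dm\quad\text{for some bounded progressive }f.\tag{3.2}$$

**Proposition 3.1.** *Suppose that (3.2) holds and that $k\le K$ whenever $g(\bar h)>0$, where $K\ge0$ is a constant. Then, for every $\zeta\in(0,1)$,*

$$G_s\ge-K\min\Big\{1-m_s,\ \zeta+\frac{T-s}{2I(\zeta)}\Big\}\quad\text{a.s.}$$

*In particular, $G_s\ge0$ if $I=\infty$.*

### 3.3 PDE characterization of the crowd's best gain

**Proposition 3.2.** *Let $I<\infty$. There is a smooth function $\phi$ on $[0,\infty)\times(0,1)$, depending only on $g$ and $\omega$, such that, with $p=-\phi_\xi$,*

$$\phi_\tau=\tfrac12A(\xi,p)\,\phi_{\xi\xi},\qquad\phi(0,\cdot)=0,$$

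*and the following hold.*

1. *$0\le p\le H$, $p_\tau\ge0$, $p_\xi\le0$, and $\phi(\tau,\xi)=\int_\xi^1p(\tau,x)\,dx$.*
2. *$\Gamma:=\frac12(1-\xi)^2\omega\,\phi_{\xi\xi}$ satisfies $0\le\Gamma\le C(1-\xi)/\xi^3$.*
3. *$p(\tau,\xi)\to H$ as $\xi\to0$, uniformly in $\tau\ge\tau_0$, for each $\tau_0>0$.*
4. *$\phi(\tau,\xi)>0$ for $\tau>0$, and $\phi(\tau,\xi)\to H(1-\xi)$ as $\tau\to\infty$.*

The next result shows that this gain cannot be improved. The case $\Lambda=1$ concerns the whole crowd. Larger values of $\Lambda$ will correspond to one investor.

**Proposition 3.3.** *Let $I<\infty$ and $\Lambda\ge1$. Suppose that $G$ satisfies (3.2) with $k=p+\Lambda(\bar h-p)$, where $p=p(T-t,m_t)$. Then $G_s\ge-\phi(T-s,m_s)$ a.s.*

## 4 The mean field game of relative arbitrage

As in [21, Definition 3.1], optimality is required at every starting time.

**Definition 4.1.** A *mean field equilibrium* is a market history, together with a measurable family $(Y^c,h^c)$ of admissible strategies, satisfying two conditions.

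- The averages of $h^c$ and $Y^c$ over the law of $c$ are $\bar h$ and a finite process $\bar Y$, and $d\bar Y=\bar h\,dm$.
- For almost every $c$, the process $Y^c$ satisfies (3.1). For each $t$, $Y^c_t$ is the least capital from which an admissible strategy on $[t,T]$ does so, with $m$ and $\bar Y$ held fixed.

The filtration may be larger than the Brownian one, and no feedback form is assumed.

**Theorem 4.1.** *Under Assumptions 1 and 2, there is a unique mean field equilibrium. Almost every investor holds the market portfolio, with $Y^c\equiv\kappa e^c/\bar e$. Her arbitrage quantity is $u^\star=e^c$.*

## 5 Finite player games and their approximation

### 5.1 Equilibria in functionally generated strategies

Following [21, Section 4.3], we look for equilibria generated by classical solutions of the pricing equation.

**Definition 5.1.** A *generated profile* consists of positive functions $w^1,\dots,w^N\in C^{1,2}([0,T]\times(0,1))$, with average $\bar w$, such that

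$$w^\ell_t+\tfrac12A(\xi,\bar w_\xi)\,w^\ell_{\xi\xi}=0,\qquad w^\ell(T,\cdot)=e^{c_\ell}\big(\delta+(1-\delta)\bar w(T,\cdot)\big).\tag{5.1}$$

Each $w^\ell_\xi$ is required to be bounded and to extend continuously to $[0,T)\times[0,1)$. Investor $\ell$ starts from $w^\ell(0,m_0)$ and uses the tilt $w^\ell_\xi(t,m_t)$.

A *deviation* by $\ell$ is a market history, with $\bar h=\frac1N\sum_kh^k$, in which she uses any admissible strategy while the others keep their initial capital and tilt rules. The profile is a *Nash equilibrium* if no investor can reach (3.1) by a deviation with less initial capital.

The terminal condition is equivalent to $w^\ell(T,\cdot)=\alpha_\ell\kappa_N$. If nobody deviates, Itô's formula gives $Y^\ell_t=w^\ell(t,m_t)$, so all targets are met. The *passive profile* $w^\ell\equiv\alpha_\ell\kappa_N$ implements the mean field prescription: start with $e^{c_\ell}$ times the benchmark and hold the market.

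The following is the main step.

**Proposition 5.1.** *Under Assumptions 1 and 2, let $I<\infty$. A generated profile with $\bar w_\xi(t_0,0)<H$ for some $t_0\in(0,T)$ is not a Nash equilibrium.*

### 5.2 The integral test

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and let $T>0$ and $m_0\in(0,1)$.*

1. *If $I=\infty$, the passive profile is the only generated profile, and it is a Nash equilibrium.*
2. *If $I<\infty$, then*
$$w^\ell(t,\xi)=\alpha_\ell\big(\kappa_N-\phi(T-t,\xi)\big)\tag{5.2}$$
*is a long-only Nash equilibrium. Every generated Nash equilibrium satisfies $\bar w(t,\xi)=\kappa_N-\phi(T-t,\xi)$.*

The function $U(y)=y/(\delta+(1-\delta)y)$ is strictly increasing, and $U(\kappa)=\bar e$. The arbitrage quantities $u^{\ell,N}$ of a generated profile have average $U(\bar w(0,m_0))$. Since $\kappa_N\to\kappa$, we obtain the following.

**Corollary 5.1.** *Under Assumptions 1 and 2, along any sequence of generated Nash equilibria, almost surely,*

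$$\lim_{N\to\infty}\frac1N\sum_{\ell=1}^Nu^{\ell,N}=\begin{cases}\mathbb E[u^\star],&I=\infty,\\ U\big(\kappa-\phi(T,m_0)\big)<\mathbb E[u^\star],&I<\infty.\end{cases}$$

When $I<\infty$, the empirical laws of wealth also fail to converge to the mean field law in Wasserstein distance. Their means at time zero differ in the limit by $X(0)\phi(T,m_0)$.

### 5.3 Accuracy of the mean field strategies

Fix an investor $\ell$ and a realization of the preferences with $\bar e_N\to\bar e$. Let $\varepsilon_N$ be the supremum of the fractions of her capital that she can save by deviating from the passive profile while still reaching (3.1). If $I=\infty$, then $\varepsilon_N=0$.

**Theorem 5.2.** *Under Assumptions 1 and 2, let $I<\infty$. There is a constant $C$ such that, for all large $N$,*

$$\exp\big(-C(\log N)^2\big)\le\varepsilon_N\le\exp\big(-(\log N)^2/C\big).$$

The incentive to leave the mean field strategies is thus smaller than every power of $1/N$, although no exact generated equilibrium is close to them.

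### 5.4 Examples

**Example 5.1 (Power laws).** Let $\omega(\xi)=\xi^{2-\gamma}$ with $0\le\gamma\le2$, so that $\sigma^2=1+g(\bar h)m^{-\gamma}$. Then $I=\infty$ exactly when $\gamma\le1$. In [21, Example 4.2], the variance of stock $i$ is $X/(X_i\mathcal Z_i)$. For fixed total capitalization and ownership $\mathcal Z_i/X_i$, this has the order corresponding to $\gamma=2$.

**Example 5.2 (Weak interaction).** Let $\omega\equiv1$, so that $d\langle X_1\rangle/dt=X_1^2+g(\bar h)X^2$. Take any $T$, $m_0$, $\delta$ and law of $c$ with $\bar e<\infty$ and $(1-\delta)\bar e<1$. Let $g$ be any positive multiple of a standard bump function on $(0,H)$, with $H<\kappa$. Convergence fails however small the multiple is. It also fails when all preferences are equal, so sampling error plays no role.

**Example 5.3 (A nearly maximal gap).** In Example 5.2, take $H$ close to $\kappa$, $m_0$ close to $0$, and then $T$ large. By Proposition 3.2(4), $\kappa-\phi(T,m_0)$ is arbitrarily small. So is the ratio of the limiting Nash value to the mean field value.

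## 6 Discussions

Our coefficients are not globally Lipschitz, so the results limit extensions of [21, Theorem 5.2] and do not contradict its statement. They show that smoothness, uniqueness of the mean field equilibrium, a short horizon and a small interaction function $g$ cannot replace its hypotheses, even in combination.

Uniqueness in the finite game is proved for the average wealth and within the class of Definition 5.1. We make no claim about equilibria in path-dependent strategies, where investors could detect and punish deviations.

Finally, [21] proposes comparing the game with a planner's problem. Any admissible population that meets all targets has $\bar Y_T\ge\kappa$. When $I<\infty$, Proposition 3.3 with $\Lambda=1$ shows that it needs average capital at least $\kappa-\phi(T,m_0)$, and the strategies (5.2), with $\bar e$ and $\kappa$ in place of $\bar e_N$ and $\kappa_N$, attain this. In these markets the generated Nash values therefore converge to the planner's value.

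## Appendix A Proofs

### A.1 The market system and sure gains

**Proof of Proposition 2.1.** The coefficients are locally Lipschitz, so a unique solution exists up to a lifetime. The process $X_2$ is a geometric Brownian motion. The process $1/X_1$ is a positive local martingale, so its paths are bounded up to the lifetime. Hence $m$ is pathwise bounded away from zero, $\sigma$ is pathwise bounded, and $\log X_1$ cannot explode. This argument applies to any progressive $\bar h$.

Full support follows from the support theorem, since $m$ is a one-dimensional diffusion with locally bounded drift and continuous positive variance. ∎

**Proof of Lemma 3.1.** Let $T_n$ be the exit time of $m$ from $(1/n,1-1/n)$. The Girsanov exponential $\mathcal E$ that changes the drift of $m$ to $b$ is positive, and it is a martingale when stopped at $T_n$. Let $\mathbb Q_n$ be the corresponding measure.

Put $W(\xi)=-\log(\xi(1-\xi))$. Then

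$$\tfrac12AW''\le1+\frac{\bar a}2+\frac{\omega g}{2\xi^2},\qquad W'(\xi)\le-\frac1{2\xi}\quad\text{for }\xi\le\tfrac13 .$$

By the hypotheses on $b$, the drift $bW'+\frac12AW''$ is bounded above on both $\{m\le\epsilon\}$ and $\{m>\epsilon\}$. Thus $\mathbb Q_n(T_n\le T)\le C/\log n$, and

$$\mathbb E[\mathcal E_T]\ge\mathbb Q_n(T_n>T)\to1 .$$

Take $d\mathbb Q=\mathcal E_T\,d\mathbb P$. Square integrability follows from $A\le\bar a$. ∎

**Proof of Proposition 3.1.** For $\epsilon<\min(\zeta,1/3)$, apply Lemma 3.1 with

$$b^\epsilon=\mathbf 1_{\{m\le\epsilon\}}\,\omega(m)g(\bar h)/m .\tag{A.1}$$

The process $R=\int_0^\cdot b^\epsilon dt$ is nondecreasing, and $R_T\le1+|M_T|$. Since $kb^\epsilon\le Kb^\epsilon$, the process $G-KR$ is a local $\mathbb Q$-supermartingale. By (3.2), it is bounded below by an integrable random variable. The conditional Fatou lemma gives

$$G_s\ge-K\,\mathbb E^{\mathbb Q}[R_T-R_s\mid\mathcal F_s].$$

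This expectation equals $\mathbb E^{\mathbb Q}[m_T-m_s\mid\mathcal F_s]$, which is at most $1-m_s$.

For the second bound, put $I_\epsilon=\int_\epsilon^\zeta dx/\bar A(x)$. Let $\Theta$ be the $C^1$ function that vanishes on $[\zeta,1)$ and has $\Theta''=\mathbf 1_{(\epsilon,\zeta)}/\bar A$. Then $0\le\Theta\le\zeta I_\epsilon$, and $\Theta'=-I_\epsilon$ on $(0,\epsilon]$. Itô's formula and (2.3) yield

$$0\le\mathbb E^{\mathbb Q}[\Theta(m_T)\mid\mathcal F_s]\le\zeta I_\epsilon-I_\epsilon\,\mathbb E^{\mathbb Q}[R_T-R_s\mid\mathcal F_s]+\tfrac12(T-s).$$

Hence $G_s\ge-K(\zeta+(T-s)/(2I_\epsilon))$. Let $\epsilon\to0$. If $I=\infty$, let also $\zeta\to0$. ∎

**Proof of Proposition 3.2.** We use two classical facts about uniformly parabolic equations $p_\tau=(a(\xi,p)p_\xi)_\xi$, where $a$ is smooth with bounded derivatives. The Dirichlet problem on a bounded interval, with zero initial value and smooth boundary data vanishing near $\tau=0$, has a smooth solution. Bounded solutions satisfy interior estimates on all derivatives, which depend only on their bound and on local bounds for $a$, $1/a$ and the derivatives of $a$. See [17, Chapter V, §§1, 3, 6] and the Schauder theory of Chapter IV there.

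Let $\beta$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. On $[1/n,1-1/n]$, solve

$$p^n_\tau=\tfrac12\big(A(\xi,p^n)p^n_\xi\big)_\xi,\qquad p^n(0,\cdot)=0,\quad p^n(\tau,\tfrac1n)=H\beta(n\tau),\quad p^n(\tau,1-\tfrac1n)=0 .$$

The maximum principle gives $0\le p^n\le H$. Applied to the linear equation for $p^n_\tau$, it gives $p^n_\tau\ge0$.

The flux $j^n=-\frac12Ap^n_\xi$ satisfies $j^n_\xi=-p^n_\tau\le0$ and is nonnegative at the right endpoint. Hence $j^n\ge0$ and $p^n_\xi\le0$. Moreover,

$$H\ge\int_{1/n}^\xi\frac{2j^n}{A}\,dx\ge\frac{2j^n(\tau,\xi)}{\bar a}\int_{1/n}^\xi\frac{dx}{(1-x)^2}.$$

Set $\phi^n=\int_0^\tau j^nds$. Then $\phi^n_\xi=-p^n$ and $\phi^n_\tau=\frac12A\phi^n_{\xi\xi}$.

Extend these functions by zero to $\tau<0$. By the interior estimates, a subsequence converges locally with all derivatives. The limits $p,j,\phi$ satisfy the same equations and monotonicity properties, and

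$$0\le j\le\frac{\bar aH(1-\xi)}{2\xi}.$$

This gives $\phi(\tau,1-)=0$, and hence (1). It also gives (2), because $\Gamma\le j/(2\xi^2)$.

For $x\le\xi$, (2.3) gives

$$(1-\xi)^2g(p^n)\,|p^n_\xi|\le2\|g\|\,j^n/\bar A$$

at the point $(s,x)$. Integrate over $s\in[1/n,\tau]$ and $x\in[1/n,\xi]$:

$$(1-\xi)^2\int_{1/n}^\tau\int_{p^n(s,\xi)}^Hg(h)\,dh\,ds\le2\|g\|\big(\phi^n(\tau,\xi)+H\xi\big)I(\xi).$$

Pass to the limit and use (1) to obtain

$$\int_{p(\tau,\xi)}^Hg(h)\,dh\le\frac{2\|g\|H\,I(\xi)}{\tau(1-\xi)^2}.$$

Since $\int_r^Hg>0$ for every $r<H$, this proves (3) and the limit in (4). Finally, $\phi\ge0$, and $\phi(\tau,\cdot)\not\equiv0$ for $\tau>0$ by (3). The strong maximum principle gives $\phi>0$ for $\tau>0$. ∎

**Proof of Proposition 3.3.** We may assume $s<T$. When $g(\bar h)>0$ we have $k\le\Lambda H$. By Proposition 3.1, applied at each time, there is a bounded deterministic function $\Xi$ with

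$$G_t\ge-\Xi(T-t),\qquad\Xi(\tau)\to0\ \text{ as }\tau\to0 .$$

Fix $\tau_0\in(0,T-s)$ and work on $t\le T-\tau_0$. For $\eta>0$, put $r=p+\eta$. Near $\xi=0$ we have $p\ge H_0$, so $g(r)\le g(p)$. Away from $\xi=0$, the function $\Gamma$ is bounded. Thus

$$\Gamma\,(g(r)-g(p))\le C_0\eta,$$

with $C_0$ independent of $\eta$. Choose $\epsilon\le1/3$ so that $r\ge H$ for $\xi\le\epsilon$.

The process $D_t=G_t+\phi(T-t,m_t)-\Lambda\eta m_t$ is bounded below, and

$$dD=\Lambda(\bar h-r)\,dm+\Gamma\,(g(\bar h)-g(p))\,dt .$$

With $b^\epsilon$ from (A.1), define

$$b=b^\epsilon-\mathbf 1_{\{t\le T-\tau_0\}}\,\frac\Gamma\Lambda\,\frac{g(\bar h)-g(r)}{\bar h-r},$$

where the quotient is zero if $\bar h=r$.

When $m\le\epsilon$, we have $g(r)=0$, and $g(\bar h)>0$ forces $\bar h<r$. Therefore $b\ge b^\epsilon$ and $(\bar h-r)b^\epsilon\le0$ there. When $m>\epsilon$, Proposition 3.2(2) gives $|b|\le C(1-m)$.

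Lemma 3.1 applies, and under its measure the drift of $D$ is at most $C_0\eta$. Since $D_{T-\tau_0}\ge-\Xi(\tau_0)-\Lambda\eta$,

$$G_s+\phi(T-s,m_s)\ge D_s\ge-\Xi(\tau_0)-\Lambda\eta-C_0\eta T .$$

Let $\eta\to0$ and then $\tau_0\to0$. ∎

### A.2 Mean field equilibrium

**Proof of Theorem 4.1.** If everyone holds the market with the stated capital, (3.1) holds with equality. Since $g(0)=0$, Proposition 3.1 applies with $K=0$ to any admissible relative wealth that reaches this constant target, less the target. No smaller capital suffices at any time, so this is an equilibrium.

Now take any equilibrium, and put $\rho=(1-\delta)\bar e<1$. The target in (3.1) equals

$$\frac{e^c}{\bar e}\big(\kappa+\rho(\bar Y_T-\kappa)\big).$$

Averaging (3.1) gives $\bar Y_T\ge\kappa$. Proposition 3.1, with $G=\bar Y-\kappa$ and $K=H$, then gives $\bar Y\ge\kappa-H$.

For $\lambda\in[\rho,\kappa/H)$, the process

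$$\frac{e^c}{\bar e}\big(\kappa+\lambda(\bar Y-\kappa)\big)$$

is therefore an admissible relative wealth that reaches the target. By optimality it dominates $Y^c$. Averaging over $c$ yields

$$(1-\lambda)(\bar Y_t-\kappa)\le0 .$$

The permitted values of $\lambda$ lie on both sides of $1$, so $\bar Y\equiv\kappa$. Then $Y^c\le\kappa e^c/\bar e$, and both sides have the same average. They are therefore equal for almost every $c$, and $h^c=0$ because $A>0$. ∎

### A.3 Nash equilibria and approximation results

Put $\rho_\ell=(1-\delta)e^{c_\ell}$. Assumption 2 gives $\rho_\ell<\alpha_\ell\le N$.

**Proof of Proposition 5.1.** By Proposition 3.1 and full support, $\bar w(t_0,\cdot)\ge\kappa_N-H>0$. Choose $\ell$ with $w^\ell(t_0,0)>0$. Write

$$w=w^\ell,\qquad q=\bar w_\xi,\qquad\rho'=\frac{\rho_\ell}{N-\rho_\ell},\qquad v=\rho'\sum_{k\ne\ell}w^k .$$

In a deviation by $\ell$, define

$$D=Y^\ell-w(t,m),\qquad F=\rho'\sum_{k\ne\ell}Y^k-v(t,m).$$

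Her target is equivalent to $D_T\ge F_T$. Suppose her tilt is $w_\xi+z$, and put $\Delta=A(m,q+z/N)-A(m,q)$. By (5.1),

$$dD=z\,dm-\tfrac12\Delta\,w_{\xi\xi}\,dt,\qquad dF=-\tfrac12\Delta\,v_{\xi\xi}\,dt .\tag{A.2}$$

Both processes are constant while $z=0$. It therefore suffices to start with $D_0<0$ and reach $D\ge|F|$ before $T$, keeping her wealth positive. Steps 1 and 2 produce a sure gain if $m_{t_0}$ is small. Step 3 converts this gain into a saving at time zero.

Let $w_0,v_0,q_0$ be the values of $w_\xi,v_\xi,q$ at $(t_0,0)$. Since $q_0<H$, there is $r>q_0$ with $g(r)>0$. Put $z_0=N(r-q_0)$. By (2.3), we can choose $\eta,g_0>0$ such that

$$A(\xi,h)\ge g_0\bar A(\xi)\quad\text{for }\xi\le\tfrac12,\ \ h\in[r-\eta/N,\ r+3\eta/N].\tag{A.3}$$

For small $\epsilon$, set

$$\theta=\frac{2(z_0+\eta)}{\eta g_0},\qquad t_1=t_0+\theta\epsilon I(\epsilon)<T,\qquad\mathcal B=[t_0,t_1]\times[0,\epsilon].$$

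Let $\nu=\nu(\epsilon)>0$ bound $|w_\xi-w_0|$, $|v_\xi-v_0|$ and $N|q-q_0|$ on $\mathcal B$. By continuity, we may take $\nu\to0$ as $\epsilon\to0$.

*Step 1: the generating functions are nearly linear on $\mathcal B$.* Let $f$ be $w-w_0\xi$ or $v-v_0\xi$. Define $\Theta$ by $\Theta(0)=0$ and $\Theta'=2I(\xi)/I(\epsilon)-1$. Then $|\Theta|\le\epsilon$ and $\frac12A\Theta''\le1/I(\epsilon)$ on $\mathcal B$. The function

$$S=\pm f-2\nu\Theta-3\nu(t_1-t)/I(\epsilon)$$

satisfies

$$S_t+\tfrac12A(\xi,q)S_{\xi\xi}>0,\qquad S_\xi(t,0)>0>S_\xi(t,\epsilon).$$

Its maximum over $\mathcal B$ is therefore attained at $t=t_1$. Since $f(t_1,\cdot)$ oscillates by at most $\nu\epsilon$,

$$\operatorname{osc}_{\mathcal B}f\le(9+6\theta)\nu\epsilon .\tag{A.4}$$

*Step 2: a sure gain near the boundary.* Suppose $m_{t_0}<\epsilon/2$. Let $T^*$ be the earlier of $t_1$ and the first time after $t_0$ at which $m=\epsilon$. Define

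$$\Phi'(\xi)=z_0+\eta\Big(1-\frac\xi\epsilon\Big)+\eta\Big(1-\frac{I(\xi)}{I(\epsilon)}\Big),$$

$$R_t=\int_{t_0}^t(v_\xi-v_0)\,dm,\qquad\varphi(x)=\sqrt{x^2+\nu^2\epsilon^2}.$$

On $[t_0,T^*]$ she uses the tilt

$$w_0+\Phi'(m)+\varphi'(R)(v_\xi-v_0).$$

The last term insures against the hedging error of the other investors. We have $\Phi'\in[z_0,z_0+2\eta]$ and $|N(\bar h-q_0)-\Phi'|\le3\nu$. Thus (A.3) applies once $3\nu\le\eta$.

Itô's formula, with $\varphi''\le1/(\nu\epsilon)$ and $d\langle R\rangle\le\nu^2d\langle m\rangle$, gives

$$\int_{t_0}^t\Phi'(m)\,dm\ge\Phi(m_t)-\Phi(m_{t_0})+\frac\eta{2\epsilon}\int_{t_0}^td\langle m\rangle+\frac{\eta g_0(t-t_0)}{2I(\epsilon)},$$

$$\int_{t_0}^t\varphi'(R)\,dR\ge|R_t|-\nu\epsilon-\frac\nu{2\epsilon}\int_{t_0}^td\langle m\rangle .$$

Adding these,

$$Y^\ell_t-Y^\ell_{t_0}\ge w_0(m_t-m_{t_0})+\Big[\Phi(m_t)-\Phi(m_{t_0})+\frac{\eta g_0(t-t_0)}{2I(\epsilon)}\Big]+|R_t|-\nu\epsilon .\tag{A.5}$$

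At $T^*$ the bracket is at least $z_0\epsilon/2$. If $m_{T^*}=\epsilon$, this follows from $\Phi'\ge z_0$. If $T^*=t_1$, the bracket is at least

$$-(z_0+2\eta)\epsilon/2+(z_0+\eta)\epsilon=z_0\epsilon/2 .$$

The increment of $F$ over $[t_0,T^*]$ is $R_{T^*}$ minus the increment of $v(t,m)-v_0m$. Hence (A.4) and (A.5) give

$$D_{T^*}-D_{t_0}\ge\tfrac12z_0\epsilon+|R_{T^*}|-C\nu\epsilon,\qquad|F_{T^*}-F_{t_0}|\le|R_{T^*}|+C\nu\epsilon,$$

with $C$ independent of $\epsilon$. For small $\epsilon$, the quantity $D-|F|$ thus increases by at least $z_0\epsilon/4$.

If $D_{t_0}\ge-z_0\epsilon/4$, then (A.5) also gives $Y^\ell\ge w(t_0,0)-C\epsilon>0$ throughout this phase. Fix $\epsilon$ small enough for all of the above.

*Step 3: saving capital at time zero.* Let $l$ be affine, with $l(0)=m_0$ and $l(t_0)=\epsilon/4$. Fix $0<d<\min(\epsilon/4,m_0,1-m_0)$, and on $[0,t_0]$ put

$$J=\big(d^2-(\xi-l(t))^2\big)_+,\qquad\Psi=e^{Kt}J^3 .$$

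The function $\Psi$ is $C^{1,2}$, with compact support in $[0,t_0]\times(0,1)$. She starts with $D_0=-\lambda\Psi(0,m_0)<0$ and uses $z=-\lambda\Psi_\xi$ until $t_0$.

On the support of $\Psi$, the derivatives $w_{\xi\xi}$ and $v_{\xi\xi}$ are bounded, $|\Delta|\le C|z|$, and $a_1\le A\le\bar a$ for some $a_1>0$. By (A.2), the process $D+\lambda\Psi(t,m)-|F|$ starts at zero and is absolutely continuous. Its derivative is at least

$$\lambda\big(\Psi_t+\tfrac12A\Psi_{\xi\xi}-C|\Psi_\xi|\big)\ge\lambda e^{Kt}J\big(KJ^2-C'J+12a_1d^2\big),\tag{A.6}$$

where $C'$ does not depend on $K$ or $\lambda$. The right side is nonnegative for $K=C'^2/(48a_1d^2)$. Thus $D-|F|\ge-\lambda\Psi(t,m)$ on $[0,t_0]$.

Choose $\lambda>0$ so that $\lambda\|\Psi\|$ is smaller than both $z_0\epsilon/4$ and the minimum of $w$ on the support of $\Psi$. Her wealth then stays positive up to $t_0$. If $m_{t_0}\ge\epsilon/2$, then $\Psi(t_0,m_{t_0})=0$, so already $D\ge|F|$. Otherwise Step 2 achieves this inequality. From then on she takes $z=0$.

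In each phase the equations for $(X_1,X_2)$, or for $(X_1,X_2,R)$, have locally Lipschitz coefficients. The argument of Proposition 2.1 excludes explosion, so this deviation exists. ∎

If $g>0$ on $(0,H)$ and $q_0\ge0$, then $r$ can be taken as close to $q_0$ as we like. The deviation can then be chosen with $|z|\le1$, so that it changes $A$ by at most $\|g'\|/N$ in every state.

**Proof of Theorem 5.1.**

*Existence.* When $I=\infty$, read $\phi=p=0$ in this part of the proof. By Proposition 3.2 and $H<\kappa_N$, formula (5.2) defines a generated profile. It is long-only because

$$\vartheta_1\ge\vartheta_2=\alpha_\ell(\kappa_N-\phi-mp)\ge\alpha_\ell(\kappa_N-H).$$

For a deviation by $\ell$ that reaches her target, put

$$G=\frac{Y^\ell-\rho_\ell\bar Y-\delta e^{c_\ell}}{\alpha_\ell-\rho_\ell}.$$

This satisfies (3.2), since $Y^\ell>0$, $\rho_\ell<N$, and the other tilts are bounded. Her tilt is $N\bar h-(N-\alpha_\ell)p$, so

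$$dG=\big(p+\Lambda(\bar h-p)\big)\,dm,\qquad\Lambda=\frac{N-\rho_\ell}{\alpha_\ell-\rho_\ell}\ge1 .$$

Proposition 3.3, or Proposition 3.1 when $I=\infty$, gives $G_0\ge-\phi(T,m_0)$. Since $(\alpha_\ell-\rho_\ell)\kappa_N=\delta e^{c_\ell}$, equality holds at her prescribed capital. As $G_0$ is strictly increasing in $Y^\ell_0$, no smaller capital works.

*Uniqueness when $I=\infty$.* In any generated profile, both processes $\pm(Y^\ell-\alpha_\ell\kappa_N)$ have bounded tilts and vanish at $T$. By Proposition 3.1, both are nonnegative. Full support and continuity give $w^\ell\equiv\alpha_\ell\kappa_N$.

*Uniqueness when $I<\infty$.* Given a generated Nash equilibrium, set

$$\psi(\tau,\xi)=\kappa_N-\bar w(T-\tau,\xi),\qquad q=-\psi_\xi .$$

Then $\psi_\tau=\frac12A(\xi,q)\psi_{\xi\xi}$. Proposition 3.3 with $\Lambda=1$ and $G=\bar Y-\kappa_N$, together with full support, gives $\psi\le\phi$. Proposition 5.1 gives $q(\tau,0)\ge H$ for $0<\tau<T$.

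To prove $\phi\le\psi$, fix $0<\tau_0<\tau_1<T$. Choose $\epsilon_0\le1/2$ so that $p\ge(H_0+H)/2$ for $\xi\le\epsilon_0$ and $\tau\ge\tau_0$. Let $\chi(\xi)=2\xi+\log(1-\xi)$ and $0<\eta<(H-H_0)/2$. Since $\phi$ and $\psi$ are bounded, the function

$$S=\phi-\psi+\eta\chi-C_1\eta\tau$$

attains its maximum on $[\tau_0,\tau_1]\times[0,1)$. The maximum is not at $\xi=0$, where $S_\xi=q-H+\eta>0$.

At a maximum with $\xi>0$ and $\tau>\tau_0$, we have

$$q=p-\eta\chi',\qquad\psi_{\xi\xi}\ge\phi_{\xi\xi}-\frac{\eta}{(1-\xi)^2},\qquad S_\tau\ge0 .$$

Hence

$$C_1\eta\le\Gamma\,(g(p)-g(q))+\bar a\eta/2 .$$

If $\xi\le\epsilon_0$, then $H_0\le q\le p$, so the first term on the right is nonpositive. If $\xi>\epsilon_0$, that term is at most $C\eta$, by Proposition 3.2(2) and $|\chi'|\le1/(1-\xi)$. For $C_1$ large, independently of $\eta$, both cases are impossible. The maximum is therefore at $\tau=\tau_0$.

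Letting $\eta\to0$ gives $\phi-\psi\le\sup_\xi(\phi-\psi)(\tau_0,\xi)$ for $\tau\in[\tau_0,\tau_1]$. Both functions are continuous, uniformly Lipschitz in $\xi$, and zero at $\tau=0$. The right side thus tends to zero with $\tau_0$, and $\phi\le\psi$. ∎

**Proof of Theorem 5.2.** With the others passive, her target is $Y_T\ge y_N:=\alpha_\ell\kappa_N$, and $y_N$ has a positive finite limit. If her tilt is $h$, then $\bar h=h/N$. Also $g(x)\le Cx^2$, because $g$ is smooth, nonnegative, compactly supported and zero at the origin. Constants below do not depend on $N$.

*Upper bound.* Suppose she reaches the target from $Y_0<y_N$. Let $\epsilon=N^{-1/4}$, and use the measure $\mathbb Q$ associated with (A.1). Let $T^*\le T$ be the first time at which $m=\epsilon$ or $Y=y_N$. Up to $T^*$, the process $Y$ is a martingale with values in $[0,y_N]$. Therefore

$$1-Y_0/y_N\le\mathbb Q(m_{T^*}=\epsilon).$$

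A time change to Brownian motion in a bounded interval also gives

$$\mathbb Q(\langle Y\rangle_{T^*}>N)\le Ce^{-N/C}.$$

Put $L=\int dm/m$. Before $T^*$, the inequality $(1-m)^2\le A/(2m^2)$ gives

$$d\langle L\rangle\le2\,dt+\frac{C(1-m)^2h^2}{N^2m^2}\,dt\le2\,dt+\frac CN\,d\langle Y\rangle .$$

Thus $\langle L\rangle_{T^*}\le C$ on $\{\langle Y\rangle_{T^*}\le N\}$. On that event, $m_{T^*}=\epsilon$ requires $L_{T^*}\le C-\frac14\log N$, because $m=m_0\exp(L-\langle L\rangle/2)$. By the exponential martingale inequality, this has probability at most $\exp(-(\log N)^2/C)$ for large $N$.

*Lower bound.* We use the deviation of Proposition 5.1. Here $w$ and $v$ are constant, so $F=R=0$ and $\nu$ may be arbitrarily small. Fix $r>0$ with $g(r)>0$ and a small constant $\eta'>0$. Take

$$t_0=T/2,\qquad z_0=Nr,\qquad\eta=N\eta',\qquad\epsilon=N^{-2}.$$

Then $g_0$ and $\theta$ do not depend on $N$. For large $N$, Step 2 earns at least $r/(4N)$, and its interim loss is $O(1/N)$.

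In Step 3, use instead

$$J=\big(d^2-(\log\xi-l(t))^2\big)_+,$$

where $l$ is affine from $\log m_0$ to $\log(\epsilon/4)$, and $0<d<\min(\log2,-\log m_0)$ is fixed. Put $\lambda=N^{-4}e^{-Kt_0}$.

On the support of $\Psi$ we have $\epsilon/8\le\xi\le m_0e^d<1$ and $|z|\le CN^{-2}$. Hence $A/\xi^2$ lies between two positive constants there. Since $|l'|=O(\log N)$, the computation in (A.6), carried out in the variable $\log\xi$, gives

$$\Psi_t+\tfrac12A\Psi_{\xi\xi}\ge e^{Kt}J\big(KJ^2-C(\log N)J+1/C\big).$$

This is nonnegative for some $K=O((\log N)^2)$.

Her shortfall up to $t_0$ is at most $N^{-4}$, and at $t_0$ she has none unless $m_{t_0}<\epsilon/2$. In that case Step 2 repays it. She has saved $\lambda d^6\ge\exp(-C(\log N)^2)$. ∎
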